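# On kernel-min-Storey estimators: FDR control without capping and exact minimax constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the null $p$-values are uniform or conformal, the identifiable part $\pi_0^*$ of the null proportion is the minimum of the $p$-value density. Gao and Roquain (2026) estimated it by the interval-min-Storey (IMS) estimator and obtained false discovery rate (FDR) control by capping the rejection threshold. They proved power optimality for small levels, and asked for a procedure that is optimal at all levels. We construct one. Our kernel-min-Storey (KMS) estimator is explicit and gives finite-sample FDR control with no cap, in both the independent and conformal settings. The procedure is optimal uniformly over $\alpha\in(0,1)$, for every continuous alternative distribution. For Lipschitz densities, the exponent of the convergence rate improves from $1/4$ (independent) and $1/8$ (conformal) to $1/3$, which is best possible under FDR control. We also find the exact minimax constant and the exact price of adaptation, and show that KMS attains both. Finally, we prove that merely deleting the cap from IMS destroys FDR control.

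## 1 Introduction

### 1.1 Background

The procedure of Benjamini and Hochberg (1995), BH for short, has FDR at most $\pi_0\alpha$, where $\pi_0$ is the proportion of true nulls. Adaptive procedures try to recover the factor $\pi_0$ by running BH at level $\alpha/\hat\pi_0$, for instance with the estimator of Storey (2002). Their finite-sample theory is well developed when $\hat\pi_0$ is nondecreasing in each $p$-value, both for independent $p$-values (Benjamini et al., 2006; Blanchard and Roquain, 2009) and for conformal ones (Bates et al., 2023; Marandon et al., 2024).

With uniform nulls and an arbitrary alternative, the target $\pi_0^*$ is the minimum of the mixture density (Genovese and Wasserman, 2004). This minimum can lie anywhere in $[0,1]$, which calls for non-monotone estimators. The usual way to validate such an estimator is *capping*: one estimates from the $p$-values above some $\kappa$ and rejects only below $\kappa$ (Heesen and Janssen, 2016).

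### 1.2 Adaptation without capping

Gao and Roquain (2026), henceforth GR, minimize a Storey-type estimator over the intervals lying above a data-driven cap. Their Corollary 5.7 shows that this IMS procedure is essentially as powerful as any FDR-controlling plug-in procedure whose estimator concentrates. The result assumes a Lipschitz density and is restricted to $\alpha\le\lambda^*\pi_0^*$, where $\lambda^*$ minimizes the density. The restriction arises because IMS cannot use a minimum located to the left of its own threshold. GR leave open whether the cap is needed, and whether optimality can hold for all $\alpha$.

**Contribution 1: the kernel-min-Storey (KMS) procedure.** We prove an FDR bound for the uncapped procedure based on a minimum of non-monotone estimators (Theorem 3.1). From it we derive an explicit estimator that controls the FDR at every level and sample size (Theorem 4.1). Some modification of IMS is necessary, because its uncapped version can exceed the level (Proposition 3.2).

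### 1.3 Adaptation at the best possible rate

Let $m$ be the number of tests and $n$ the size of the calibration sample, with $n=\infty$ in the independent setting. Put $N=(1/m+1/(n+1))^{-1}$, which is of order $n\wedge m$. Optimality in the sense of GR allows a relative loss of order $\eta$ on the level and an additive loss $\delta$ on the power.

**Contribution 2: optimality at all levels, with exact constants.** KMS is optimal on the whole range of levels, with no regularity assumption (Theorem 5.1). The table compares the guarantees for Lipschitz densities, with $\delta=1/m$ and $n\gg\log m$.

| Procedure | Levels | $\eta$, independent | $\eta$, conformal |
|---|---|---|---|
| IMS (GR) | $\alpha\le\lambda^*\pi_0^*$ | $(\log m)^{1/2}m^{-1/4}$ | $(\log m)^{1/2}N^{-1/8}$ |
| KMS | $\alpha\in(0,1)$ | $(\log m)^{1/3}m^{-1/3}$ | $(\log m)^{1/3}N^{-1/3}$ |

We also prove matching lower bounds (Theorem 5.2 and Corollary 5.3). Suppose that $\pi/2\le\pi_0^*\le\pi$ and that the density grows with slope at most $L$ around its minimum. The smallest worst-case expected overestimation of $\pi_0^*$ compatible with FDR control is then
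$$(1+o(1))\Big\{L\Big(\frac{\pi}{m}+\frac{\pi^2}{n+1}\Big)\log N\Big\}^{1/3}.$$
An estimator that is also required to converge at rate $N^{-1/2}$ for flat minima pays an extra factor of exactly $(3/2)^{1/3}$ at interior minima.

### 1.4 Comparison with earlier results

The closest work is GR, from which we take the settings, the notion of optimality, and the idea of minimizing Storey-type estimators. Ignatiadis et al. (2026) have since obtained small uniform improvements of monotone plug-in procedures, including min-Storey. Their Remark 4.2 lists non-monotone estimators among the cases where capping still appears essential. Estimators built from monotone weight functions were studied by Döhler and Meah (2023). Our FDR bound uses the reverse martingale of Storey et al. (2004), whose rank-based counterpart appears in Weinstein et al. (2017) and Mary and Roquain (2022). The difficulty here is that the rejection threshold is not a stopping time.

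We also use classical ideas from nonparametric statistics:

- scale-dependent penalties (Dümbgen and Spokoiny, 2001) and summable weights (Barron et al., 1999);
- the kernel $(1-|x|^\beta)_+$ and lower bounds by disjoint bumps, familiar from exact constants for the supremum norm and for the maximum of a signal (Lepski, 1993; Korostelev and Nussbaum, 1999; Lepski and Tsybakov, 2000);
- the constrained-risk explanation of the price of adaptation (Lepski, 1990; Brown and Low, 1996).

Armstrong (2015) gave adaptive confidence bounds for $\pi_0^*$ when the minimizer is at $1$. These nonparametric results do not provide finite-sample FDR control for a plug-in procedure.

## 2 Preliminaries

### 2.1 Settings

We observe $p_1,\dots,p_m$. The true nulls form a set $\mathcal H_0$ of size $m_0=\pi_0m$, with complement $\mathcal H_1$. Write $n'=n+1$. We consider two settings.

- *Independent setting* ($n=\infty$). The null $p$-values are i.i.d. uniform and independent of the other $p$-values.
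- *Conformal setting.* We have $p_i=(1+\sum_{j\le n}\mathbf 1\{S_j\ge S_{n+i}\})/n'$, for scores with almost surely no ties. The calibration scores $S_1,\dots,S_n$ and the null test scores are exchangeable given the alternative scores.

Let $\mathcal T=(0,1]$ in the first setting and $\mathcal T=\{1/n',\dots,1\}$ in the second. Put
$$\hat F(t)=\frac1m\sum_{i=1}^m\mathbf 1\{p_i\le t\},\qquad V(t)=\sum_{i\in\mathcal H_0}\mathbf 1\{p_i\le t\}.$$

### 2.2 Adaptive BH procedures

Given an estimator $\hat\pi_0\ge0$, which is a function of the $p$-values, and a cap $\kappa\in(0,1]$, the procedure $\mathrm{ABH}_\alpha(\hat\pi_0,\kappa)$ rejects the $p$-values that are at most
$$\hat t=\max\{t\in[0,\kappa]:\ \hat\pi_0t\le\alpha\hat F(t)\}.$$
If $\hat t<\kappa$, then $\hat\pi_0\hat t=\alpha\hat F(\hat t)$. We omit $\kappa$ when it equals $1$. The false discovery proportion is $\mathrm{FDP}=V(\hat t)/(1\vee m\hat F(\hat t))$, and the FDR is its mean. The power, $\mathrm{Pow}$, is the expected number of rejected alternatives divided by $m$.

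## 3 FDR bounds without capping

### 3.1 A general bound

For $m_0\ge1$ and $t,\kappa\in\mathcal T$, let
$$M(t)=\frac{V(t)}{m_0t},\qquad \overline M(\kappa)=\sup_{t\in\mathcal T,\,t\ge\kappa}M(t),\qquad \underline M(\kappa)=\inf_{t\in\mathcal T,\,t\ge\kappa}M(t).$$

**Theorem 3.1.** *Let $(\hat\pi_w)_{w\in\mathcal W}$ be a finite nonempty family of estimators, each taking finitely many positive values. Assume that $\hat\pi_w$ is a function of $(\hat F(t))_{t\ge\kappa_w}$ for some $\kappa_w\in\mathcal T$. In both settings, for all $\alpha\in(0,1)$ and $\gamma\ge0$,*
$$\mathrm{FDR}\Big(\mathrm{ABH}_\alpha\big(\min_w\hat\pi_w\big)\Big)\le\alpha\Big(\gamma+\sum_w\mathbb E Y_w\Big),\qquad Y_w=\Big(\frac{\pi_0}{\hat\pi_w}\overline M(\kappa_w)-\gamma\underline M(\kappa_w)\Big)_+. \tag{1}$$

The proof is in Section A.1. Each $\hat\pi_w$ would ordinarily need the cap $\kappa_w$. The bound replaces that cap by a charge for the oscillation of $M$ above $\kappa_w$.

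### 3.2 The cap of IMS cannot simply be deleted

For $\epsilon,\underline\pi_0\in(0,1)$, the IMS estimator that searches the whole of $[0,1]$ is
$$\hat\pi_0^{\rm IMS}=\underline\pi_0\vee\Big(D^{\rm IMS}\inf_{I}\frac{1\vee\#\{i:p_i\in I\}}{m|I|}\Big),$$
where $I$ ranges over the open subintervals of $[0,1]$ of length at least $\epsilon$. In the independent setting, the normalizing factor of GR is $D^{\rm IMS}=\max_{\underline\pi_0m\le s\le m}d(s)$. Here $d(s)=\mathbb E\sup_I s|I|/(1\vee C_I)$, and $C_I$ counts how many of $s-1$ independent uniform variables fall in $I$.

**Proposition 3.2.** *Fix $\epsilon,\underline\pi_0\in(0,1)$. For every large enough $m$, there are a level $\alpha\in(0,1)$ and a distribution in the independent setting such that $\mathrm{FDR}(\mathrm{ABH}_\alpha(\hat\pi_0^{\rm IMS}))>\alpha$.*

The proof, in Section A.3, exhibits a violation of order $m^{-1/2}$.

## 4 A new procedure with FDR control

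### 4.1 Kernels and penalties

Our dictionary consists of dyadic step densities. A kernel is indexed by integers $j,J\ge1$, a position $1\le k\le2^j-J$, and heights $\nu\in\{0,\dots,J\}^J\setminus\{0\}$. It is the probability density
$$w\propto\sum_{l=1}^J\nu_l\,\mathbf 1_{((k+l-1)2^{-j},\,(k+l)2^{-j}]}.$$
We call $w$ a *box* when $J=1$. Define
$$a_w=k2^{-j},\qquad d_w=k\wedge(2^j-J-k+1),\qquad q_w=\frac1{2j^2(j+1)\,d_w\,(2J+2)^J}.$$
Since $\sum_k1/d_w\le2j$, summing over $\nu,k,J,j$ in turn gives $\sum_wq_w\le1$. For a parameter $\tau>0$, set
$$b_w=\|w\|_2+\frac3{\sqrt{a_w}},\qquad \lambda_w=2+\sqrt{2\log\frac{1+b_w/\tau}{q_w}},\qquad c_w=\tau+b_w\lambda_w .$$
As $q_w\le1/16$, we have $\lambda_w\ge4$. Hence $5c_w/\tau\le e^{\lambda_w}(1+b_w/\tau)\le q_we^{\lambda_w^2/2}$, and so
$$\sum_w5c_we^{-\lambda_w^2/2}\le\tau. \tag{2}$$

### 4.2 Kernel-min-Storey adaptive procedure

Let $\bar w=w$ in the independent setting, and $\bar w(p)=n'\int_{p-1/n'}^pw$ in the conformal setting. Put $\hat f_w=m^{-1}\sum_i\bar w(p_i)$.

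**Definition 1.** For $\tau>0$ and $\underline\pi_0\in(0,1)$, let $\mathcal W=\{w:8c_w^2\le N\underline\pi_0\}$ and
$$\hat\pi_w=\underline\pi_0\vee\Bigg(\hat f_w+c_w\sqrt{\frac{\hat f_w}m+\frac{\hat f_w^2}{n'}}+\frac{3c_w^2}N\Bigg),\qquad \hat\pi_0^{\rm KMS}=\min_{w\in\mathcal W}\hat\pi_w .$$
Set $\hat\pi_0^{\rm KMS}=1$ if $\mathcal W$ is empty. The KMS procedure is $\mathrm{ABH}_\alpha(\hat\pi_0^{\rm KMS})$, with no cap.

The set $\mathcal W$ is finite, because $c_w^2\ge2\log(1/q_w)$ and $\sum_wq_w\le1$. The estimator does not depend on $\alpha$.

**Theorem 4.1.** *For all $\tau>0$, all $\underline\pi_0,\alpha\in(0,1)$ and all sample sizes, the KMS procedure has FDR at most $\alpha$, in both the independent and conformal settings.*

The proof is in Section A.2. From now on we take $\underline\pi_0=1/\log(N+3)$.

## 5 Optimality and convergence rates

### 5.1 Models

We use the two-group models of GR. The parameter $\theta=(\pi_0,F_1)$ ranges over the set $\Theta$ on which $\pi_0\in(0,1)$ and $F_1$ is any continuous distribution function on $[0,1]$. Independently over $i$, hypothesis $i$ is null with probability $\pi_0$. A variable $\xi_i$ is then uniform under the null and has law $F_1$ otherwise.

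In the independent model, $p_i=\xi_i$. In the conformal model, $p_i=(1+\#\{j:U_j\le\xi_i\})/n'$, for an independent uniform sample $U_1,\dots,U_n$. Theorem 4.1 applies to both models by conditioning on $\mathcal H_0$. Limits are taken along any sequence of sample sizes with $N\to\infty$.

Let $F(t)=\pi_0t+(1-\pi_0)F_1(t)$. The largest null proportion compatible with $F$ is
$$\pi_0^*=\inf_{0\le a<b\le1}\frac{F(b)-F(a)}{b-a}.$$
Let $\Theta_{\rm Lip}$ be the class used by GR, on which $F$ has a Lipschitz density. We write $\theta\in\Theta(\beta,L)$ if $F$ has a density $f$ such that, for some $x^*\in[0,1]$,
$$f(x)\le\pi_0^*+L|x-x^*|^\beta\qquad\text{for all }x\in[0,1]\text{ with }|x-x^*|\le1/4. \tag{3}$$
Throughout, $L>0$, with $\beta>0$ in the independent model and $\beta>1/2$ in the conformal model. Lipschitz densities satisfy (3) with $\beta=1$, and $C^2$ densities with an interior minimum satisfy it with $\beta=2$. We call $\theta$ *flat* if $F$ has a density equal to $\pi_0^*$ on an interval of positive length.

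### 5.2 Competing estimators

Following GR, an estimator $\tilde\pi_0$ is *FDR-conservative over* $\Theta'$ if, for some fixed $\kappa\in(0,1]$, we have $\mathrm{FDR}_\theta(\mathrm{ABH}_\alpha(\tilde\pi_0,\kappa))\le\alpha$ for all $\alpha\in(0,1)$, all $\theta\in\Theta'$ and all sample sizes.

It *concentrates at* $\theta$ if $\mathbb P_\theta(|\tilde\pi_0-\bar\pi_0|>\tilde\eta)\le\tilde\delta$ for some constant $\bar\pi_0$ and some sequences $\tilde\eta,\tilde\delta\to0$.

### 5.3 Optimality on the whole range of levels

**Theorem 5.1.** *Take $\tau=1$ and $\theta\in\Theta$, in either model. For $N$ large enough,*
$$\mathbb P_\theta\big(\hat\pi_0^{\rm KMS}>\pi_0^*+\eta\big)\le\delta \tag{4}$$
*holds in each of the following cases.*

*(i) With no further assumption, for some sequences $\eta,\delta\to0$.*

*(ii) If $\theta\in\Theta(\beta,L)$, for $\eta=C(x/N)^{\beta/(2\beta+1)}$, $\delta=e^{-x}$ and any $x\in[\log N,cN]$. Here $c,C>0$ depend only on $(\beta,L)$.*

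*(iii) If $\theta$ is flat, for $\eta=C\sqrt{x/N}$, $\delta=e^{-x}$ and any $x\in[1,cN]$. Here $c,C>0$ depend on $\theta$.*

*Moreover, let $\tilde\pi_0$ concentrate at $\theta$ and be FDR-conservative over the parameters having the same mixture $F$ as $\theta$. In each case, for $N$ large enough,*
$$\sup_{\alpha\in(0,1)}\Big\{\mathrm{Pow}_\theta\big(\mathrm{ABH}_{\alpha'}(\tilde\pi_0)\big)-\mathrm{Pow}_\theta\big(\mathrm{ABH}_\alpha(\hat\pi_0^{\rm KMS})\big)\Big\}\le\delta+\tilde\delta,\qquad \alpha'=\alpha\,\frac{\pi_0^*-\tilde\eta}{\pi_0^*+\eta}. \tag{5}$$
*This also holds for the oracle $\tilde\pi_0=\pi_0^*$, with $\tilde\eta=\tilde\delta=0$.*

The proof is in Section B.1. Case (ii) with $\beta=1$ and $x=\log m$ gives the table of Section 1.3.

### 5.4 Exact constants

Power is lost through overestimation of $\pi_0^*$, so we consider the risk
$$\mathcal R_\theta(\tilde\pi_0)=\mathbb E_\theta\big[1\wedge(\tilde\pi_0-\pi_0^*)_+\big].$$
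Any bound of the form (4) implies $\mathcal R_\theta\le\eta+\delta$.

Fix $\pi\in(0,1)$. Let $\Theta(\beta,L,\pi)$ be the subset of $\Theta(\beta,L)$ on which $\pi/2\le\pi_0^*\le\pi$. Let $\Theta^\circ(\beta,L,\pi)$ be its subset on which (3) holds with $x^*\in[1/4,3/4]$. Put
$$\sigma^2=\frac\pi m+\frac{\pi^2}{n'},\qquad \rho_N=L^{1/(2\beta+1)}\Big(\frac{\beta+1}{2\beta^2}\,\sigma^2\log N\Big)^{\beta/(2\beta+1)}.$$

**Theorem 5.2.** *In either model, let $\tilde\pi_0$ be FDR-conservative over $\Theta_{\rm Lip}$.*

*(i) (Minimax constant.) With $\tau=N^{1/(4\beta+2)}$,*
$$\sup_{\Theta(\beta,L,\pi)}\mathcal R_\theta(\hat\pi_0^{\rm KMS})\le(1+o(1))\rho_N,\qquad \sup_{\Theta^\circ(\beta,L,\pi)}\mathcal R_\theta(\tilde\pi_0)\ge(1-o(1))\rho_N .$$

*(ii) (Price of adaptation.) With $\tau=1$, KMS has risk $O(N^{-1/2})$ at every flat $\theta$, and for every $(\beta,L,\pi)$,*
$$\sup_{\Theta^\circ(\beta,L,\pi)}\mathcal R_\theta(\hat\pi_0^{\rm KMS})\le(1+o(1))(3/2)^{\beta/(2\beta+1)}\rho_N .$$
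*Conversely, if $\mathcal R_\theta(\tilde\pi_0)\le N^{-1/2+o(1)}$ at every flat $\theta\in\Theta_{\rm Lip}$, then*
$$\sup_{\Theta^\circ(\beta,L,\pi)}\mathcal R_\theta(\tilde\pi_0)\ge(1-o(1))(3/2)^{\beta/(2\beta+1)}\rho_N .$$

The upper bounds are proved in Section B.2 and the lower bounds in Section B.3. The lower bounds do not require $\tilde\pi_0$ to concentrate. They also apply to the power itself, as shown in Section B.4.

**Corollary 5.3.** *Let $\tilde\pi_0$ be FDR-conservative over $\Theta_{\rm Lip}$. Suppose that sequences $\eta\ge0$ and $\delta=o(\rho_N)$ satisfy*
$$\mathrm{Pow}_\theta(\mathrm{ABH}_\alpha(\pi_0^*+\eta))-\mathrm{Pow}_\theta(\mathrm{ABH}_\alpha(\tilde\pi_0))\le\delta$$
*for all $\alpha\in(0,1)$ and $\theta\in\Theta^\circ(\beta,L,\pi)$. Then $\eta\ge(1-o(1))\rho_N$.*

Thus the rate in Theorem 5.1(ii) with $x=\log N$ is optimal, including its logarithmic factor.

## 6 Discussion

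Optimality at all levels is compatible with finite-sample FDR control, and removing the cap costs nothing in the minimax constant. Conformal calibration changes that constant only through the variance term $\pi^2/(n+1)$.

Our results concern uniform and conformal nulls, and do not cover super-uniform nulls. The power statements are asymptotic, and we report no numerical experiments. The numerical constants in Definition 1 were chosen to keep the proof short and are conservative: KMS reduces to BH when $N\underline\pi_0<2000$. We therefore make no claim that KMS outperforms IMS at moderate sample sizes. Deleting the alternative $p$-values from $\hat f_w$ turns (1) into a bound that involves only the known null distribution, so smaller penalties could be calibrated by simulation.

## A Proofs for Sections 3 and 4

### A.1 Proof of Theorem 3.1

Round the threshold $\hat t$ down to $\mathcal T\cup\{0\}$. This changes neither the rejections nor the inequality $\min_w\hat\pi_w\,\hat t\le\alpha\hat F(\hat t)$. The threshold has finitely many possible values. Let $\mathcal T_0\subset\mathcal T$ be a finite set containing the positive ones, all the $\kappa_w$, and $1$. Define
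$$\hat s=\max\{t\wedge\kappa_w:\ t\in\mathcal T_0,\ w\in\mathcal W,\ \hat\pi_wt\le\alpha\hat F(t)\},$$
with $\hat s=\min\mathcal T_0$ if this set is empty.

For $s\in\mathcal T_0$, the event $\{\hat s\ge s\}$ involves only pairs with $t\ge s$ and $\kappa_w\ge s$. It therefore belongs to the $\sigma$-field $\mathcal F_s$ of Lemma C.1, so $\hat s$ is a reverse stopping time. Optional stopping on $\mathcal T_0$ gives
$$\mathbb EM(\hat s)=1,\qquad \mathbb E[M(\hat s\wedge\kappa_w)\mid\mathcal F_{\kappa_w}]=M(\kappa_w). \tag{6}$$

If $\hat t=0$, then $\mathrm{FDP}=0$ almost surely. Otherwise, let $G_w=\pi_0/\hat\pi_w$ and let $\hat w$ minimize $\hat\pi_w$. Then
$$\mathrm{FDP}\le\alpha G_{\hat w}M(\hat t),\qquad \hat t\wedge\kappa_{\hat w}\le\hat s\le\hat t.$$
If $\hat s<\kappa_{\hat w}$, it follows that $\hat t=\hat s$. If $\hat s\ge\kappa_{\hat w}$, then both $\hat s$ and $\hat t$ are at least $\kappa_{\hat w}$, so $G_{\hat w}M(\hat t)-\gamma M(\hat s)\le Y_{\hat w}$. In all cases,
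$$\frac{\mathrm{FDP}}\alpha\le\gamma M(\hat s)+\sum_w\Big[\mathbf 1\{\hat s<\kappa_w\}(G_w-\gamma)_+M(\hat s\wedge\kappa_w)+\mathbf 1\{\hat s\ge\kappa_w\}Y_w\Big].$$
The factor $\mathbf 1\{\hat s<\kappa_w\}(G_w-\gamma)_+$ is $\mathcal F_{\kappa_w}$-measurable. Taking expectations, and using (6) together with $(G_w-\gamma)_+M(\kappa_w)\le Y_w$, gives (1). ∎

### A.2 Proof of Theorem 4.1

We may assume $m_0\ge1$. If $\mathcal W$ is empty, apply (1) to the constant estimator $1$, with $\kappa=\gamma=1$.

Otherwise, let $\kappa_w$ be $a_w$ rounded down to $\mathcal T$. For $w\in\mathcal W$ we have $N\underline\pi_0a_w\ge8c_w^2a_w\ge72$, so $\kappa_w$ is well defined and $\kappa_w\ge a_w/2$. The function $\bar w$ takes finitely many values and vanishes up to $\kappa_w$, so Theorem 3.1 applies. Put $u^2=1/m_0+1/n'$, and note that $u^2\le1/(\pi_0N)$.

*Case 1: $r:=\pi_0/\underline\pi_0\le1/2$.* Apply (1) to the single estimator $\hat\pi_0^{\rm KMS}$, with $\kappa=\min_w\kappa_w$ and $\gamma=0$. Integrating the tail bound of Lemma C.2(b) gives $\mathbb E\overline M(\kappa)\le1+\sqrt{2u^2/\kappa}+u^2/\kappa$. Since $u^2/\kappa\le1/(36r)$,
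$$\mathrm{FDR}/\alpha\le r+\sqrt{2r}/6+1/36<1 .$$

*Case 2: $\pi_0>\underline\pi_0/2$.* Fix $w\in\mathcal W$ and let $z=uc_w$. Then $\tau u\le z\le1/2$. Take $\gamma=1-\tau u$. By (1) and (2), it suffices to prove
$$\mathbb EY_w\le5ze^{-\lambda_w^2/2}. \tag{7}$$

Let $Z\ge0$ be the smallest number such that, with $A=u\|w\|_2Z$ and $B=uZ/\sqrt{\kappa_w}$,
$$\frac1{m_0}\sum_{i\in\mathcal H_0}\bar w(p_i)\ge1-A,\qquad \underline M(\kappa_w)\ge1-B,\qquad \overline M(\kappa_w)\le1+B+B^2/2 .$$
Lemma C.2 gives $\mathbb P(Z>x)\le3e^{-x^2/2}$. Put $R=1\vee(Z/\lambda_w)$ and $\omega=\tau u+B$. Then $\gamma\underline M(\kappa_w)\ge1-\omega$, and the definition of $b_w$ gives
$$A+B+\omega\le u(\tau+b_wZ)\le Rz. \tag{8}$$
Since $\hat f_w\ge\pi_0(1-A)_+$, the ratio $H=\hat\pi_w/\pi_0$ satisfies
$$H\ge(1-A)_+(1+z)+3z^2. \tag{9}$$

Suppose that $R=1$. By (8) and (9), $H\ge1+z-A+2z^2\ge1+B+\omega+2z^2$. As $B+\omega\le z\le1/2$,
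$$H(1-\omega)\ge1+B-\omega z+z^2\ge1+B+Bz\ge\overline M(\kappa_w).$$
Hence $Y_w=0$.

Suppose now that $R>1$. We claim that $H\ge R^{-2}$. If $R\ge1/z$, this follows from $H\ge z^2$. If $R\le1/z$, then $H\ge(1-Rz)(1+z)+z^2$. This affine function of $R$ agrees with the convex function $R^{-2}$ at $R=1$ and at $R=1/z$, which proves the claim. Using also $H\ge1-A$ and $B\le Rz/2$,
$$Y_w\le\frac{(\overline M(\kappa_w)-H)_+}H+\omega\le R^2\big(A+B+B^2/2+\omega\big)\le\frac{17}{16}zR^4 .$$
Finally,
$$\mathbb E[R^4\mathbf 1\{R>1\}]\le3e^{-\lambda_w^2/2}+6\int_1^\infty ye^{-\lambda_w^2y/2}dy=3e^{-\lambda_w^2/2}\Big(1+\frac4{\lambda_w^2}+\frac8{\lambda_w^4}\Big).$$
Since $\lambda_w\ge4$, this yields (7). ∎

### A.3 Proof of Proposition 3.2

Let $\mathbb B$ be a Brownian bridge. For $y\in(\epsilon,1]$, put
$$Z_y=\max_{0\le a\le b-\epsilon,\ b\le y}\frac{\mathbb B(a)-\mathbb B(b)}{b-a},\qquad Z=Z_1\ge0 .$$

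*Step 1: a nonzero correlation.* Let $(\hat a,\hat b)$ be a maximizer for $Z$. Almost surely $\hat a>0$. Indeed, a pair $(0,b)$ with $b>\epsilon$ is beaten by some $(a,b)$, because $\limsup_{a\downarrow0}\mathbb B(a)/a=\infty$. The pair $(0,\epsilon)$ is beaten by some $(a,a+\epsilon)$, because for small $a$ the process $\mathbb B(a)-\mathbb B(a+\epsilon)+\mathbb B(\epsilon)$ is absolutely continuous in law with respect to a scaled Brownian motion.

Let $g(v)=v\wedge t-vt$. For $x>0$, adding $xg$ to $\mathbb B$ increases $Z$ by at least $xt(1-\mathbf 1\{\hat a<t\}/\epsilon)$. The shifted bridge has density $\exp(x\mathbb B(t)-x^2g(t)/2)$ with respect to the law of $\mathbb B$. Differentiating the mean of $Z$ at $x=0$ therefore gives
$$\mathbb E[Z\mathbb B(t)]\ge t\big(1-\mathbb P(\hat a<t)/\epsilon\big),$$
which is positive for small $t$. The symmetry $\mathbb B\mapsto-\mathbb B(1-\cdot)$ preserves $Z$, so $\mathbb E[Z\mathbb B(t_1)]<0$ for $t_1=1-t$. Since $Z=\int_0^\infty\mathbf 1\{Z\ge z\}dz$ and $\mathbb E\mathbb B(t_1)=0$,
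$$\mathbb E[\mathbb B(t_1)\mathbf 1\{Z<z\}]>0 \tag{10}$$
for all $z$ in a set of positive measure.

*Step 2: the configuration.* For a large integer $i$, let $y=1-1/i$ and $\pi=\underline\pi_0+1/i$. Put
$$c=\sqrt{\pi/\underline\pi_0}\;\mathbb EZ,\qquad W_y=Z_y+\frac{\pi\,\mathbb B(y)}{\pi y+1-\pi}.$$
Choose $z$ satisfying (10) that is an atom neither of $Z$ nor of any of these countably many $W_y$. Take $s=\lfloor\pi m\rfloor$ nulls. Place $\lfloor(m-s)t_1/y\rfloor$ alternative $p$-values at $0$ and the others at $y$. Let
$$\alpha=\frac{sy}{sy+m-s}\Big(1+\frac{c-z}{\sqrt s}\Big).$$

By Donsker's theorem, with uniform integrability from the DKW inequality (Section C), $\sqrt s(d(s)-1)\to\mathbb EZ$. Hence $D^{\rm IMS}=1+(c+o(1))/\sqrt s$. With probability tending to one, the floor $\underline\pi_0$ is inactive and the minimizing interval lies in $[0,y]$. Therefore, jointly,
$$\sqrt s\,(V(t)/s-t)_{t\in[0,1]}\Rightarrow\mathbb B,\qquad \sqrt s\,(m\hat\pi_0^{\rm IMS}/s-1)\Rightarrow c-Z_y .$$

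The process $\hat F(t)-\hat\pi_0^{\rm IMS}t/\alpha$ converges uniformly in probability to $(1-\pi)(t_1-t)/y$ for $t<y$, and to $(1-\pi)(y-t)/y$ for $t\ge y$. Its value at $y$, multiplied by $\sqrt s$, converges in law to a positive multiple of $W_y-z$. By asymptotic equicontinuity, so does its supremum over $[y,1]$. Thus $\hat t$ converges, jointly with the above, to $t_1$ on $\{W_y<z\}$ and to $y$ otherwise.

*Step 3: the FDR.* When $0<\hat t<1$, we have $\mathrm{FDP}/\alpha=V(\hat t)/(m\hat\pi_0^{\rm IMS}\hat t)$. Consequently,
$$\sqrt s\Big(\frac{\mathrm{FDP}}\alpha-1\Big)\Rightarrow Z_y-c+\mathbf 1\{W_y<z\}\frac{\mathbb B(t_1)}{t_1}+\mathbf 1\{W_y\ge z\}\frac{\mathbb B(y)}y .$$
The left side is always $O(\sqrt s)$. Outside an event of exponentially small probability, $t_1/2\le\hat t<1$ and the left side is $O(1+\sqrt s\sup_t|V(t)/s-t|)$. The DKW inequality gives uniform integrability, so the means converge.

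As $i\to\infty$, the mean of the limit tends to $\mathbb E[\mathbb B(t_1)\mathbf 1\{Z<z\}]/t_1$ by dominated convergence. This is positive by (10), so it suffices to fix $i$ large enough. ∎

## B Proofs for Section 5

Define
$$\Delta=\sup_t|V(t)/m-\pi_0t|+\sup_t|\hat F(t)-V(t)/m-(1-\pi_0)F_1(t)| .$$
In the conformal model, $|p_i-\xi_i|$ is at most $1/n'$ plus the Kolmogorov distance of $(U_j)$ to the uniform law. In both models, the DKW inequality thus gives $\Delta\to0$ in probability. It also gives $\mathbb E\Delta\le C(1+\|f\|_\infty)N^{-1/2}$ when $F$ has a bounded density $f$.

### B.1 Proof of Theorem 5.1

(i) Up to a countable set, every interval is a disjoint union of dyadic intervals with positive left endpoints. Since $F$ is continuous, $\pi_0^*=\inf\int w\,dF$, where the infimum is over boxes. A fixed box belongs to $\mathcal W$ eventually, and $\hat\pi_w\to\int w\,dF$ in probability. Hence $(\hat\pi_0^{\rm KMS}-\pi_0^*)_+\to0$ in probability.

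(ii) Let $h$ be the smallest power of $2$ with $h^{2\beta+1}\ge x/N$. Choose $c$ so small that $4h\le1/4$ and $L(4h)^\beta\le1$. There is a box $w$ of length $h$ supported within distance $2h$ of $x^*$. It has $b_w\le4/\sqrt h$ and $\lambda_w^2\le C\log N$. Hence $c_w^2\le Ch^{-1}\log N$, which gives $c_w^2/N\le Ch^{2\beta}$ and, for large $N$, $w\in\mathcal W$.

Apply Lemma C.2(c) with $\zeta=2h$ and $z^2=2x+2$. In the conformal model $h^2\ge x/N$, so $\mathbb P(\Omega^c)\le2e^{-2nh^2}\le e^{-x}/2$ for large $N$. With probability at least $1-e^{-x}$, we therefore have $\hat f_w\le\pi_0^*+Ch^\beta$. On this event $\hat\pi_w\le\pi_0^*+C'h^\beta$, as soon as $\underline\pi_0\le\pi_0^*$.

(iii) Argue in the same way, with a fixed box and a fixed $\zeta>0$ such that the $\zeta$-neighbourhood of the box lies in the flat interval.

It remains to prove (5). We first check that $\bar\pi_0\ge\pi_0^*$, as in Lemma B.1 of GR. Otherwise, choose $\pi'\in(\bar\pi_0,\pi_0^*)$. There is a parameter $\theta'$ with null proportion $\pi'$ and mixture $F$, and the $p$-values have the same law under $\theta$ and $\theta'$. Choose $\alpha$ strictly between $\bar\pi_0\kappa/F(\kappa)$ and $\pi'\kappa/F(\kappa)\le1$. With probability tending to one, $\mathrm{ABH}_\alpha(\tilde\pi_0,\kappa)$ has threshold $\kappa$. Its FDR under $\theta'$ thus tends to $\pi'\kappa/F(\kappa)>\alpha$, a contradiction.

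Consequently $\alpha'/\tilde\pi_0\le\alpha/\hat\pi_0^{\rm KMS}$ for all $\alpha$, with probability at least $1-\delta-\tilde\delta$. The rejection sets are nested on this event, which gives (5). ∎

### B.2 Proof of Theorem 5.2: upper bounds

The bound at flat parameters follows by integrating Theorem 5.1(iii).

Here and in Section B.3, let $\chi=1$ for part (i) and $\chi=3/2$ for part (ii). Put
$$\rho=\chi^{\beta/(2\beta+1)}\rho_N,\qquad h=(\rho/L)^{1/\beta},\qquad \phi(x)=(\rho-L|x|^\beta)_+ .$$
Then $h=N^{-1/(2\beta+1)+o(1)}$, $\rho\asymp\sqrt{\log N/(Nh)}$ and $\sigma\tau=o(\rho)$. Moreover,
$$\|\phi\|_2^2=\frac{4\beta^2\rho^2h}{(\beta+1)(2\beta+1)}=\frac{2\chi}{2\beta+1}\,\sigma^2\log N. \tag{11}$$
All the estimates below are uniform over the parameter class.

Consider a kernel supported within $O(h)$ of $x^*$, with $\|w\|_\infty=O(1/h)$ and $c_w^2=O(h^{-1}\log N)$. It belongs to $\mathcal W$ eventually. The map $y\mapsto y+c_w\sqrt{y/m+y^2/n'}$ is increasing, and is $(1+o(1))$-Lipschitz on $[\pi/2,\infty)$. Hence
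$$\hat\pi_w-\pi_0^*\le(1+o(1))(\hat f_w-\pi_0^*)_++\sigma c_w+O(\rho^2).$$
Apply Lemma C.2(c), with $\zeta=0$ in the independent model and $\zeta=N^{-1/2}\log N$ in the conformal model. In both cases $\zeta=o(h)$ and $\mathbb P(\Omega^c)=o(1/N)$. Integrating the tail bound, and using (3) and $(Nh)^{-1/2}=o(\rho)$, we get
$$\mathcal R_\theta(\hat\pi_0^{\rm KMS})\le L\int w(x)|x-x^*|^\beta dx+\sigma b_w\lambda_w+o(\rho). \tag{12}$$

Fix $\varepsilon\in(0,1)$. First suppose that $(2+\varepsilon^{-2})h\le x^*\le1-2h$. Let $w_0=\phi(\cdot-x^*)/\int\phi$. By uniform continuity of $(1-|x|^\beta)_+$, the dictionary contains a kernel $w$ whose cells lie in $[x^*-2h,x^*+2h]$ and for which $\|w-w_0\|_\infty\le\varepsilon/h$. It can be chosen with $J$ and $2^jh$ bounded in terms of $(\varepsilon,\beta)$. Then $a_w\ge h/\varepsilon^2$, so $b_w\le\|w_0\|_2+5\varepsilon/\sqrt h$. Also,
$$\log(1/q_w)\le(1+o(1))\log(1/h),\qquad \log(1+b_w/\tau)=(\chi-1+o(1))\log(1/h).$$
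By (11), $\sigma\lambda_w\le(1+o(1))\|\phi\|_2$. Now
$$L\int w_0(x)|x-x^*|^\beta dx=\rho-\frac{\|\phi\|_2^2}{\int\phi},\qquad \|w_0\|_2\|\phi\|_2=\frac{\|\phi\|_2^2}{\int\phi}.$$
So the right side of (12) is at most $(1+C_\beta\varepsilon+o(1))\rho$.

The remaining positions of $x^*$ are within $O(h)$ of $0$ or $1$, and matter only in part (i). Take a box of length in $(h/4,h/2]$ supported within distance $h$ of $x^*$. It has $d_w=O(1)$ and $b_w/\tau=O(1)$, so $\lambda_w^2=O(\log\log N)$ and $\sigma b_w\lambda_w=o(\rho)$. The first term of (12) is at most $Lh^\beta=\rho$. Letting $\varepsilon\to0$ finishes the proof. ∎

### B.3 Proof of Theorem 5.2: lower bounds

*Step 1: a consequence of FDR control.* Let $\kappa$ be the cap of $\tilde\pi_0$, and set $\alpha=\kappa\pi/2$ and $t_0=\alpha(1-\pi)/8\le1/64$. Let $\theta_0\in\Theta_{\rm Lip}$ be the flat parameter with null proportion $\pi$ and mixture density
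$$f_0(x)=\pi+(1-\pi)t_0^{-2}\big[(t_0-x)_++(x-1+t_0)_+\big].$$
For $0<r\le(\pi/2)\wedge(1-\pi)$, let $T$ be $\tilde\pi_0$ clipped to $[\pi-r,2\pi]$. We claim that, under $\theta_0$, the procedure $\mathrm{ABH}_\alpha(\tilde\pi_0,\kappa)$ satisfies
$$\mathrm{FDP}\ge\alpha(2-T/\pi)-4\Delta/(1-\pi). \tag{13}$$

This is trivial if $\tilde\pi_0\ge2\pi$ or $\Delta>(1-\pi)/4$. Otherwise $\hat F(t_0)\ge(1-\pi)/4\ge\tilde\pi_0t_0/\alpha$, so $\hat t\ge t_0$ and
$$\mathrm{FDP}\ge\pi\hat t/\hat F(\hat t)-4\Delta/(1-\pi).$$
The first term equals $\alpha\pi/\tilde\pi_0$ if $\hat t<\kappa$, and is at least $2\alpha$ if $\hat t=\kappa$. In both cases it is at least $\alpha\pi/T\ge\alpha(2-T/\pi)$. This proves (13).

Put $X=T-\pi+r\in[0,1]$. Taking expectations in (13) under $\theta_0$, and using FDR control, gives
$$\mathbb E_0X\ge r-O(N^{-1/2}). \tag{14}$$

*Step 2: perturbations.* Fix $\varepsilon\in(0,1/3)$, let $\ell=\log N$, and define
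$$\psi(x)=(1-\varepsilon)\Big[\phi(x)-\ell^{-1}\phi\Big(\frac{x-(1+\ell)h}\ell\Big)\Big].$$
The two terms have non-overlapping supports. We have $\int\psi=0$, $\|\psi\|_2^2=(1-\varepsilon)^2(1+1/\ell)\|\phi\|_2^2$, and
$$0\le\psi(0)-\psi(x)\le(1-\varepsilon)(1+1/\ell)L|x|^\beta\quad\text{for all }x. \tag{15}$$
Take $K=\lfloor1/(6(1+\ell)h)\rfloor=N^{1/(2\beta+1)+o(1)}$ translates $\psi_k$ of $\psi$, supported on non-overlapping intervals $I_k\subset[1/3,2/3]$ of length $2(1+\ell)h$.

Let $a=\pi^2/(n'\sigma^2)$, so that $1-a=\pi/(m\sigma^2)$. In the independent model, $a=0$ and there are no $U_j$. Let $Q_0$ be the law of $(U,\xi)$ under $\theta_0$. Under $Q_k$, all the variables are independent, the $U_j$ have density $1+a\psi_k/\pi$, and the $\xi_i$ have density $f_0-(1-a)\psi_k$.

Let $G_k(x)=\int_0^x(1+a\psi_k/\pi)$. Applying $G_k$ to all the variables leaves the $p$-values unchanged and makes the $U_j$ uniform. It gives the $\xi_i$ the density $f_k$ defined by
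$$f_k\circ G_k=f_0-\frac{\psi_k}{1+a\psi_k/\pi}.$$
The minimum of $f_k$ is $\pi-r$, where
$$r=\frac{\psi(0)}{1+a\psi(0)/\pi}=(1-\varepsilon+o(1))\rho .$$
Let $\theta_k$ have null proportion $\pi-r$ and mixture density $f_k$. Since $\|\psi\|_\infty\to0$ and $G_k'\to1$ uniformly, (15) shows that $\theta_k\in\Theta^\circ(\beta,L,\pi)$ for large $N$. Use this value of $r$ in Step 1. With $\Lambda_k=dQ_k/dQ_0$,
$$\mathcal R_{\theta_k}(\tilde\pi_0)\ge\mathbb E_0[\Lambda_kX]. \tag{16}$$

*Step 3: likelihood ratios.* Let $\mathcal C$ record which interval $I_k$, if any, contains each variable. Its law is the same under $Q_0,\dots,Q_K$. Under $Q_0$ and given $\mathcal C$, the $\Lambda_k$ are independent with mean one.

Let $\mathcal E$ be the event that, for each sample, every $I_k$ contains at most $1+\varepsilon$ times its expected number of points. The expected numbers $n|I_k|$ and $m\pi|I_k|$ grow at least as a power of $N$, so Chernoff's bound gives $Q_0(\mathcal E^c)=o(1/N)$.

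Under $Q_k$, a point in $I_k$ has conditional density $(1+y)/|I_k|$, where $y=a\psi_k/\pi$ or $y=-(1-a)\psi_k/\pi$. Its contribution to $\log\Lambda_k$ has mean $(\frac12+o(1))\|y\|_2^2/|I_k|$ and variance $O(\|y\|_2^2/|I_k|)$. Moreover,
$$\frac{na^2}{\pi^2}+\frac{m(1-a)^2}\pi\le\frac1{\sigma^2},$$
the first term being absent in the independent model. By (11), on $\mathcal E$ the conditional mean of $\log\Lambda_k$ under $Q_k$ is at most
$$\big((1-\varepsilon)(1-\varepsilon^2)+o(1)\big)\frac{\chi\log N}{2\beta+1},$$
and its conditional variance is $O(\log N)$.

Let $\Gamma=N^{(1-\varepsilon)\chi/(2\beta+1)}$ and $\Lambda_k'=\Lambda_k\mathbf 1\{\Lambda_k\le\Gamma\}$. Chebyshev's inequality gives
$$\mathbb E_0[\Lambda_k'\mid\mathcal C]=Q_k(\Lambda_k\le\Gamma\mid\mathcal C)=1-o(1), \tag{17}$$
uniformly in $k$ and on $\mathcal E$. Put $\bar\Lambda=K^{-1}\sum_k\Lambda_k'$. By (16), it suffices to show that $\mathbb E_0[\bar\Lambda X]\ge(1-\varepsilon-o(1))r$, and then to let $\varepsilon\to0$.

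*Step 4: the case $\chi=1$.* Here $K/\Gamma$ grows as a power of $N$. Given $\mathcal C$, the $\Lambda_k'$ are independent and nonnegative, with second moments at most $\Gamma$. Use Chernoff's method with $e^{-y}\le1-y+y^2/2$ for $y\ge0$. By (17), on $\mathcal E$ and for large $N$,
$$Q_0(\bar\Lambda<1-\varepsilon\mid\mathcal C)\le\exp\big(-\varepsilon^2K/(8\Gamma)\big).$$
Hence $\mathbb E_0[\bar\Lambda X]\ge(1-\varepsilon)(\mathbb E_0X-o(1/N))$. Since $N^{-1/2}=o(r)$, (14) concludes this case.

*Step 5: the case $\chi=3/2$.* Let $Y=(1-X/r)_+\in[0,1]$. By (14) and the assumption at the flat parameter $\theta_0$,
$$r\,\mathbb E_0Y=\mathbb E_0(X-r)_++r-\mathbb E_0X\le\mathcal R_{\theta_0}(\tilde\pi_0)+O(N^{-1/2})\le N^{-1/2+o(1)}.$$
Thus $\mathbb E_0Y^2\le\mathbb E_0Y\le N^{-1/(4\beta+2)+o(1)}$. Conditional independence also gives
$$\mathbb E_0\bar\Lambda^2\le1+\Gamma/K=N^{(1-3\varepsilon)/(4\beta+2)+o(1)}.$$
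By the Cauchy–Schwarz inequality, $\mathbb E_0[\bar\Lambda Y]\to0$. By (17), $\mathbb E_0\bar\Lambda\to1$. Since $X\ge r(1-Y)$, we obtain $\mathbb E_0[\bar\Lambda X]\ge(1-o(1))r$. ∎

### B.4 Proof of Corollary 5.3

We may assume $\eta\le\rho_N$. Take the parameters $\theta_k$ of Section B.3 with $\chi=1$, and the level $\alpha=\pi-r+\eta$, which lies in $(0,1)$ for large $N$. At this level, $\mathrm{ABH}_\alpha(\pi_0^*+\eta)$ rejects every hypothesis, whereas $\mathrm{ABH}_\alpha(\tilde\pi_0)$ rejects no $p$-value above $\alpha/\tilde\pi_0$.

Since $f_k=f_0$ on $[2/3,1]$, the measure $(1-\pi_0)\,dF_1$ gives mass at least $cy$ to $(1-y,1]$ for all $y\in[0,1]$, where $c>0$ is a constant. Also, $(1-\alpha/\tilde\pi_0)_+\ge\frac12\big(1\wedge(\tilde\pi_0-\alpha)_+\big)$. Therefore
$$\delta\ge\frac c2\big(\mathcal R_{\theta_k}(\tilde\pi_0)-\eta\big)-2\,\mathbb E_{\theta_k}\Delta .$$
The $f_k$ are uniformly bounded, so the last term is $O(N^{-1/2})$. Section B.3 gives $\max_k\mathcal R_{\theta_k}(\tilde\pi_0)\ge((1-\varepsilon)^2-o(1))\rho_N$, and $\varepsilon$ is arbitrary. ∎

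## C Auxiliary results

We use two standard facts.

- The DKW inequality (Massart, 1990): the empirical distribution function of $s$ i.i.d. variables is at uniform distance more than $x$ from the true one with probability at most $2e^{-2sx^2}$.
- If $\log\mathbb Ee^{\lambda X}\le v\lambda^2/(2(1-c\lambda))$ for $0\le\lambda<1/c$, then Chernoff's method gives $\mathbb P(X>z\sqrt v+cz^2/2)\le e^{-z^2/2}$ (Boucheron et al., 2013, Section 2.4).

**Lemma C.1.** *In both settings, if $m_0\ge1$, there is a decreasing family $(\mathcal F_t)_{t\in\mathcal T}$ of $\sigma$-fields for which $M$ is a reverse martingale and $(\hat F(v))_{v\ge t}$ is $\mathcal F_t$-measurable.*

*Proof.* In the independent setting, let $\mathcal F_t$ be generated by the alternative $p$-values and $(V(v))_{v\ge t}$. For $t'<t$, the variable $V(t')$ is conditionally binomial with parameters $V(t)$ and $t'/t$.

In the conformal setting, let $\mathcal F_t$ be generated by the alternative scores, the unordered set of all the other scores, and $(V(v))_{v\ge t}$. Given the first two, all interleavings of the calibration and null test scores are equally likely. So the counts $\#\{i\in\mathcal H_0:p_i=k/n'\}$, $k\le n'$, are uniformly distributed over the nonnegative integer vectors with sum $m_0$. Given $\mathcal F_{k/n'}$, the first $k$ counts are therefore exchangeable, which gives the martingale property.

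Finally, for $k\le n$, we have $p_i\le k/n'$ exactly when $S_{n+i}$ exceeds the $k$th largest calibration score. That score has rank $k+V(k/n')$ from the top in the unordered set, which gives the measurability. ∎

**Lemma C.2.** *Let $w$ be a bounded probability density on $[0,1]$, let $z\ge0$, and put $u^2=1/m_0+1/n'$.*

*(a) In both settings, $\mathbb P\big(m_0^{-1}\sum_{i\in\mathcal H_0}\bar w(p_i)<1-uz\|w\|_2\big)\le e^{-z^2/2}$.*

*(b) For $\kappa\in\mathcal T$ and $B=uz/\sqrt\kappa$, each of the events $\{\underline M(\kappa)<1-B\}$ and $\{\overline M(\kappa)>1+B+B^2/2\}$ has probability at most $e^{-z^2/2}$.*

*(c) In a two-group model with mixture density $f$, let $f^\zeta(x)=\sup\{f(y):y\in[0,1],\,|y-x|\le\zeta\}$. Here $\zeta\ge0$ in the independent model and $\zeta\ge2/n$ in the conformal model. If $f^\zeta\le2$ on $\{w>0\}$, then*
$$\mathbb P\Big(\Omega\cap\Big\{\hat f_w>\int wf^\zeta+2z\sqrt{\|w\|_\infty/N}+z^2\|w\|_\infty/N\Big\}\Big)\le e^{-z^2/2}.$$
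*The event $\Omega$ does not depend on $z$. It is certain in the independent model, and $\mathbb P(\Omega^c)\le2e^{-n\zeta^2/2}$ in the conformal model.*

*Proof.* Consider first the conformal case. For $\mu\ge0$ and $x<1/(1+\mu)$,
$$-\log\big(1-\mu(e^x-1)\big)\le\mu x+\frac{\mu(1+\mu)x^2}{2(1-(1+\mu)x_+)}. \tag{18}$$
For $x\le0$, this follows from $\log(1+y)\ge y-y^2/2$ for $y\ge0$, and from $|x|-x^2/2\le1-e^x\le|x|$. For $x\ge0$, the derivative of the left side is $\mu/((1+\mu)e^{-x}-\mu)\le\mu/(1-(1+\mu)x)$, and we integrate.

Let $D_1,\dots,D_{n'}$ be the spacings of $n$ uniform variables. They can be coupled with independent standard exponential variables $E_k$ so that $D_k=\mathbb E[E_k/n'\mid D]$. Write $w_k=\bar w(k/n')$, and note that $\sum_kw_k^2/n'\le\|w\|_2^2$. Let $s\ge1$, $u_s^2=1/s+1/n'$, $\Phi\ge1$ and $\varphi_k\in[0,\Phi]$. Jensen's inequality replaces $D_k$ by $E_k/n'$, and (18) with $\mu=s\varphi_k/n'$ then gives
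$$\log\mathbb E\exp\Big(s\sum_kD_k\varphi_k(e^{\lambda w_k/s}-1)\Big)\le\frac\lambda{n'}\sum_k\varphi_kw_k+\frac{\Phi^2u_s^2\|w\|_2^2\lambda^2}{2(1-\Phi u_s^2\|w\|_\infty\lambda_+)} \tag{19}$$
for every real $\lambda$ that makes the denominator positive.

For (a) and (b), the joint law of the null $p$-values is the same as for i.i.d. uniform scores. They are then i.i.d. given $D$, with $\mathbb P(p_i=k/n'\mid D)=D_k$. Let $X=m_0^{-1}\sum_{i\in\mathcal H_0}\bar w(p_i)$. Since $1+y\le e^y$, inequality (19) with $s=m_0$ and $\varphi_k=\Phi=1$ gives
$$\log\mathbb Ee^{\lambda(X-1)}\le\frac{u^2\|w\|_2^2\lambda^2}{2(1-u^2\|w\|_\infty\lambda_+)}.$$
Chernoff's method yields (a). For (b), take $w=\mathbf 1_{(0,\kappa]}/\kappa$, so that $X=M(\kappa)$. Then replace Markov's inequality by Doob's maximal inequality for the reverse submartingale $e^{\lambda M}$.

For (c), let $\Omega$ be the event that the empirical distribution function of $(U_j)$ is within $\zeta/2$ of the identity. Its probability is bounded by the DKW inequality. On $\Omega$, every point of the $k$th spacing is within $\zeta$ of every point of the cell $((k-1)/n',k/n']$. Let $\varphi_k$ be the infimum of $f^\zeta$ on this cell if $w_k>0$, and $\varphi_k=0$ otherwise. Then $\varphi_k\le2$ and $\sum_k\varphi_kw_k/n'\le\int wf^\zeta$. On $\Omega$, we also have $\mathbb P(p_i=k/n'\mid U)\le\varphi_kD_k$ whenever $w_k>0$.

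For $\lambda\ge0$, the quantity $\log\mathbb E[e^{\lambda\hat f_w}\mathbf 1_\Omega]$ is therefore at most the right side of (19), with $s=m$ and $\Phi=2$. Chernoff's method and $\|w\|_2^2\le\|w\|_\infty$ give (c).

In the independent case, the average of $w$ over $s$ i.i.d. variables with density $f$ has log-Laplace transform at most $s\int f\,(e^{\lambda w/s}-1)$. The inequality $e^x-1\le x+x^2/(2(1-x_+))$, valid for $x<1$, gives the same bounds with $1/n'=0$. The rest of the proof is unchanged. ∎
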